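# A Short Proof of the Optimal Pricing Reduction in Repeated Posted-Price Auctions with a Less Patient Buyer

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit repeated posted-price auctions between a patient seller and a less patient strategic buyer with a fixed private valuation. Vanunts and Drutsa showed that finding an optimal pricing algorithm is equivalent to maximizing a multivariate analogue of Myerson's revenue function. We give a short, self-contained proof of their theorem, including its version for non-geometric discounts. A pricing algorithm is viewed as a tariff on the buyer's strategies, and this tariff is replaced by its convex envelope. One summation by parts shows that the seller loses nothing. The argument also gives the entries of the matrix in the functional, the existence of an optimal algorithm when the valuation has finite mean, and a reduction for non-regular discounts.

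## 1 Introduction

An ad exchange often sells a stream of identical impressions to one advertiser. The exchange (*the seller*) announces how her prices will respond to past purchases, and the advertiser (*the buyer*) plans his purchases accordingly [1]. If the two discount the future equally, it is optimal to post the Myerson price [6] in every round. This price maximizes $p(1-F(p))$, where $F$ is the CDF of the valuation. A more patient seller can earn more.

The main theorem of Vanunts and Drutsa [9, Th. 3] determines how much she can earn in $T$ rounds. Her optimal revenue is the maximum of $(1-F(\mathbf v))^{\mathsf T}\Xi\mathbf v$ over non-negative, non-decreasing vectors $\mathbf v$ of length $2^T-1$. The matrix $\Xi$ depends only on the discounts.

Their proof repairs a given algorithm one buyer strategy at a time, until each strategy is optimal for some valuation. Every repair lowers one price and compensates along a branch of the price tree. The repairs must be ordered so that prices stay non-negative. Two inductions on an arrangement of lines then characterize the repaired algorithms, and a third shows that the parametrization is invertible [9, App. A.2.1–A.2.2].

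*Our contribution is a proof that needs neither the repair procedure nor these inductions* (Sec. 3). In place of prices, we work with the buyer's total discounted payment for each strategy. In these coordinates the improved algorithm is given by one formula, and $\mathbf v$ is the list of slopes of a convex function. Sec. 4 collects some by-products.

## 2 Problem statement and preliminaries

**Setup.** We use the model of [9] with a finite horizon $T$. A *node* is a binary string of length less than $T$, so there are $k:=2^T-1$ nodes. A *pricing algorithm* $\mathcal A\in\mathfrak A_T$ assigns a non-negative price to each node. A *strategy* $\mathbf a\in\{0,1\}^T$ lists the buyer's decisions, with $1$ meaning a purchase. In round $t$ it meets the price $p_t=\mathcal A(\mathbf a_{1:t-1})$, where $\mathbf a_{1:t}:=a_1\ldots a_t$.

The buyer and the seller have positive discounts $\gamma^{\mathtt B}_t$ and $\gamma^{\mathtt S}_t$. Put

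$$
q(\mathbf a):=\sum_{t=1}^T\gamma^{\mathtt B}_ta_t,\qquad
c_{\mathcal A}(\mathbf a):=\sum_{t=1}^T\gamma^{\mathtt B}_ta_tp_t,\qquad
\mathrm{Rev}(\mathcal A,\mathbf a):=\sum_{t=1}^T\gamma^{\mathtt S}_ta_tp_t .
$$

We call $q$ the *quantity* and $c_{\mathcal A}$ the *tariff* of $\mathcal A$. A buyer with valuation $u\ge0$ knows $\mathcal A$ and plays an *optimal strategy*, one that maximizes his surplus $q(\mathbf a)u-c_{\mathcal A}(\mathbf a)$. His valuation is a random variable $V\ge 0$ with a continuous CDF $F$, as in [8, 9]. The *expected strategic revenue* $\mathrm{ESR}(\mathcal A)$ is the expectation of $\mathrm{Rev}(\mathcal A,\mathbf a)$ at the strategy he plays.

The theorem has two hypotheses.

- **(P)** *Less patient buyer:* the ratio $\rho_t:=\gamma^{\mathtt S}_t/\gamma^{\mathtt B}_t$ is non-decreasing in $t$.
- **(R)** *Regularity:* distinct strategies have distinct quantities.

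For geometric discounts $\gamma_{\mathtt S}^{t-1}$ and $\gamma_{\mathtt B}^{t-1}$, (P) means $\gamma_{\mathtt S}\ge\gamma_{\mathtt B}$. In general it is the condition of [9, Remark 2]. Under (R), ties occur at only finitely many valuations and do not affect the ESR.

**Notations and auxiliary definitions.** List the strategies as $\mathbf a^0=0^T,\mathbf a^1,\dots,\mathbf a^k$ in increasing order of $q_i:=q(\mathbf a^i)$, and let $d_i:=q_i-q_{i-1}>0$. We need four $k\times k$ matrices:

- $J$ takes differences: $(J\mathbf x)_i=x_i-x_{i-1}$, with $x_0:=0$;
- $Z:=\mathrm{diag}(1/d_1,\dots,1/d_k)$;
- $K^{\mathtt B}$ maps a real price vector $\mathcal A$ to $(c_{\mathcal A}(\mathbf a^i))_{i=1}^k$;
- $K^{\mathtt S}$ maps it to $(\mathrm{Rev}(\mathcal A,\mathbf a^i))_{i=1}^k$.

The last two are $K_T(\boldsymbol\gamma^{\mathtt B},\boldsymbol\gamma^{\mathtt B})$ and $K_T(\boldsymbol\gamma^{\mathtt B},\boldsymbol\gamma^{\mathtt S})$ in [9]. The functional of [9, Eq. (4)] is defined on $\Delta^k:=\{\mathbf v\in\mathbb R^k\mid 0\le v_1\le\dots\le v_k\}$ by

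$$
L(\mathbf v):=(1-F(\mathbf v))^{\mathsf T}\,\Xi\,\mathbf v,\qquad
\Xi:=JK^{\mathtt S}(K^{\mathtt B})^{-1}J^{-1}Z^{-1},
$$

where $F$ acts coordinatewise. The invertibility of $K^{\mathtt B}$ is proved in Sec. 3.

**Research question.** The equality $\max_{\mathfrak A_T}\mathrm{ESR}=\max_{\Delta^k}L$ says that every algorithm is matched or beaten by some vector $\mathbf v$. *Can this vector be read off directly from the algorithm?*

**Related work.** The closest work is [9] and its preprint [8], which contain the only proof of the theorem known to us. We keep its outline: first improve the algorithm, then compute the revenue of the improved one. Our improved algorithms are their "completely active" ones, and our Prop. 2 is essentially their computation [9, App. A.2.3]. The idea that postponing payments benefits the patient seller underlies their procedure. It also drives Zuo's round-by-round conversion of direct mechanisms into menus [11]. The decomposition of the seller's discount behind our Eq. (3) appears in [9, App. A.3.1], where it is used to bound a truncation error. The sale of a single item to an impatient buyer is studied in [3].

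Our other ideas come from static nonlinear pricing. Replacing a tariff by its convex biconjugate is a standard device there; see [7, 2] and [4, Remark 4.2]. So is summing revenue over marginal units [5, 10]. In the static problem, however, a buyer who chooses one product generates a profit that does not involve the prices of the others. Here the revenue from a strategy depends on the tariff of other strategies too, and the point of our proof is that this dependence has the right sign. No result of these works is used below.

## 3 Less patient buyer: reduction via the convex envelope

Assume (P) and (R). The proof has three steps: express prices and revenue through the tariff, make the tariff convex, and compute the revenue of a convex tariff.

**Prices as increments of the tariff.** When a string shorter than $T$ is an argument of $q$ or of a tariff, we pad it with zeros. Then $c=c_{\mathcal A}$ satisfies

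$$
\gamma^{\mathtt B}_ta_tp_t=c(\mathbf a_{1:t})-c(\mathbf a_{1:t-1}). \tag{1}
$$

Conversely, let $c$ be any real function on strategies with $c(0^T)=0$. Define a real price at each node $\mathfrak n$ by

$$
\mathcal A(\mathfrak n):=\frac{c(\mathfrak n1)-c(\mathfrak n0)}{\gamma^{\mathtt B}_{|\mathfrak n|+1}}. \tag{2}
$$

Then Eq. (1) holds: it is Eq. (2) if $a_t=1$, and both sides vanish if $a_t=0$. Summing over $t$ gives $c_{\mathcal A}=c$. Thus the square matrix $K^{\mathtt B}$ is onto, hence invertible.

Now multiply Eq. (1) by $\rho_t$ and sum by parts, with $\rho_0:=0$:

$$
\mathrm{Rev}(\mathcal A,\mathbf a)=\sum_{t=1}^T(\rho_t-\rho_{t-1})\,\big[c_{\mathcal A}(\mathbf a)-c_{\mathcal A}(\mathbf a_{1:t-1})\big]. \tag{3}
$$

The weights $\rho_t-\rho_{t-1}$ are non-negative by (P). So *lowering the tariff while keeping its value at $\mathbf a$ cannot lower the revenue from $\mathbf a$.*

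**Convex tariffs suffice.** This suggests lowering the tariff as far as possible without raising the optimal surplus of any buyer. The result has the following form.

**Definition 1.** For $\mathbf v\in\Delta^k$, let $\mathcal A_{\mathbf v}$ be given by Eq. (2) with the tariff

$$
c_{\mathbf v}(\mathbf a^i):=\sum_{j=1}^i d_jv_j,\qquad i=0,\dots,k. \tag{4}
$$

This tariff is non-decreasing in the quantity, and $q(\mathfrak n1)>q(\mathfrak n0)$. Hence the prices are non-negative, that is, $\mathcal A_{\mathbf v}\in\mathfrak A_T$.

**Proposition 1.** *For every $\mathcal A\in\mathfrak A_T$ there is $\mathbf v\in\Delta^k$ with the following property. If $\mathbf a$ is optimal against $\mathcal A$ for a valuation $u$, then it is optimal against $\mathcal A_{\mathbf v}$ for $u$, and $\mathrm{Rev}(\mathcal A_{\mathbf v},\mathbf a)\ge\mathrm{Rev}(\mathcal A,\mathbf a)$.*

*Proof.* Consider the buyer's optimal surplus and its conjugate:

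$$
S(u):=\max_{\mathbf b}\,[q(\mathbf b)u-c_{\mathcal A}(\mathbf b)],\qquad
\varphi(x):=\sup_{u\ge0}\,[xu-S(u)],\quad 0\le x\le q_k.
$$

By these two definitions, for all strategies $\mathbf b$ and all $u\ge0$,

$$
q(\mathbf b)u-S(u)\;\le\;\varphi(q(\mathbf b))\;\le\;c_{\mathcal A}(\mathbf b). \tag{5}
$$

As a supremum of non-decreasing affine functions, $\varphi$ is convex and non-decreasing. It is finite by Eq. (5). Also $\varphi(0)=0$, because $S\ge0$ (the buyer may reject everything) and $S(0)=0$ (prices are non-negative). Therefore the slopes

$$
v_j:=\frac{\varphi(q_j)-\varphi(q_{j-1})}{d_j}
$$

form a vector $\mathbf v\in\Delta^k$, and the middle term of Eq. (5) is $c_{\mathbf v}(\mathbf b)$.

Let $\mathbf a$ be optimal against $\mathcal A$ for $u$. At $\mathbf b=\mathbf a$ the outer terms of Eq. (5) coincide, so both inequalities are equalities there. By the left inequality, no strategy earns more than $S(u)$ against $\mathcal A_{\mathbf v}$, while $\mathbf a$ earns exactly $S(u)$. By the right one, $c_{\mathbf v}\le c_{\mathcal A}$ with equality at $\mathbf a$. Eq. (3) now gives the revenue bound. ∎

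**The revenue of a convex tariff.** Against $\mathcal A_{\mathbf v}$, the buyer in effect faces $k$ lots of sizes $d_j$ at unit prices $v_j$. He takes the lots priced below his valuation.

**Proposition 2.** *Let $\mathbf v\in\Delta^k$. For $u\notin\{v_1,\dots,v_k\}$, the unique optimal strategy against $\mathcal A_{\mathbf v}$ is $\mathbf a^{i(u)}$, where $i(u):=\#\{j\mid v_j<u\}$. Moreover, $\mathrm{ESR}(\mathcal A_{\mathbf v})=L(\mathbf v)$.*

*Proof.* The surplus of $\mathbf a^i$ is $\sum_{j\le i}d_j(u-v_j)$. The terms with $j\le i(u)$ are positive and the later ones are negative, which proves the first claim.

Put $r_i:=\mathrm{Rev}(\mathcal A_{\mathbf v},\mathbf a^i)$, so that $r_0=0$. The seller receives $r_{i(u)}=\sum_{j:\,v_j<u}(r_j-r_{j-1})$. Since $V$ has no atoms,

$$
\mathrm{ESR}(\mathcal A_{\mathbf v})=\sum_{j=1}^k(1-F(v_j))(r_j-r_{j-1})=(1-F(\mathbf v))^{\mathsf T}JK^{\mathtt S}\mathcal A_{\mathbf v}. \tag{6}
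$$

In matrix form, Eq. (4) reads $JK^{\mathtt B}\mathcal A_{\mathbf v}=Z^{-1}\mathbf v$. Hence $JK^{\mathtt S}\mathcal A_{\mathbf v}=\Xi\mathbf v$. ∎

The two propositions give the reduction.

**Theorem 1** ([9, Th. 3 and Remark 2])**.** *Let $T\in\mathbb N$, and let the discounts satisfy* (P) *and* (R)*. Then*

$$
\sup_{\mathcal A\in\mathfrak A_T}\mathrm{ESR}(\mathcal A)=\sup_{\mathbf v\in\Delta^k}L(\mathbf v),
$$

*and if either supremum is attained, so is the other. A vector $\mathbf v\in\Delta^k$ maximizes $L$ if and only if the algorithm $\mathcal A_{\mathbf v}=(K^{\mathtt B})^{-1}J^{-1}Z^{-1}\mathbf v$ is optimal.*

*Proof.* Given $\mathcal A$, take $\mathbf v$ from Prop. 1. With probability one, the optimal strategy against $\mathcal A_{\mathbf v}$ is unique. By Prop. 1 it is then the strategy played against $\mathcal A$, and it yields at least as much revenue. So $\mathrm{ESR}(\mathcal A)\le\mathrm{ESR}(\mathcal A_{\mathbf v})=L(\mathbf v)$. Conversely, every value $L(\mathbf v)$ is the ESR of the algorithm $\mathcal A_{\mathbf v}$. All the claims follow. ∎

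**Remark 1.** In [9] both suprema are written as maxima. Attainment needs a tail condition even for $T=1$, as the example $F(u)=u/(1+u)$ shows. Prop. 3 below proves attainment when $\mathbb E[V]<\infty$, the standing assumption of [8].

## 4 Explicit matrix, existence of an optimum, non-regular discounts

The proof above does not depend on this section.

**The entries of $\Xi$.** For $1\le j\le i$, let $t(i,j)$ be the first round $t$ with $q(\mathbf a^i_{1:t})\ge q_j$. By Eqs. (1) and (4), a buyer who plays $\mathbf a^i$ pays the term $d_jv_j$ of his tariff in this round. The seller weights it by $\rho_{t(i,j)}$, so

$$
r_i=\sum_{j=1}^i\rho_{t(i,j)}\,d_jv_j. \tag{7}
$$

We have $(\Xi\mathbf v)_i=r_i-r_{i-1}$ on $\Delta^k$, and $\Delta^k$ spans $\mathbb R^k$. Hence $\Xi$ is *lower triangular*, with entries

$$
\xi_{ii}=\rho_{t(i,i)}\,d_i>0,\qquad
\xi_{ij}=\big(\rho_{t(i,j)}-\rho_{t(i-1,j)}\big)\,d_j\quad(j<i).
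$$

In particular, $\Xi$ is invertible. For $T=2$ and geometric discounts with $\gamma_{\mathtt B}<1$, we get

$$
\Xi=\begin{pmatrix}\gamma_{\mathtt S}&0&0\\ \gamma_{\mathtt B}-\gamma_{\mathtt S}&1-\gamma_{\mathtt B}&0\\ 0&0&\gamma_{\mathtt S}\end{pmatrix},
$$

in agreement with [9, App. C.1].

**Existence of an optimal algorithm.** Triangularity controls $L$ at infinity, which leads to the following statement (proved in App. A.1).

**Proposition 3.** *If $\mathbb E[V]<\infty$, then both suprema in Th. 1 are attained.*

**Non-regular discounts.** The removal of (R) is left open in [9, App. D], where a limiting argument is suggested. Tariffs make such an argument short.

Let $0=q_0<\dots<q_m$ now be the distinct values of $q$, and let $d_j:=q_j-q_{j-1}$. For $\mathbf v\in\Delta^m$, define $\mathcal A_{\mathbf v}$ by giving every strategy of quantity $q_i$ the tariff $\sum_{j\le i}d_jv_j$. The buyer is indifferent among these strategies, but a small surcharge steers him to the one the seller prefers. We therefore put

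$$
\bar r_i(\mathbf v):=\max_{\mathbf a:\,q(\mathbf a)=q_i}\mathrm{Rev}(\mathcal A_{\mathbf v},\mathbf a),\qquad
\bar L(\mathbf v):=\sum_{i=1}^m(1-F(v_i))\big(\bar r_i(\mathbf v)-\bar r_{i-1}(\mathbf v)\big).
$$

Each $\bar r_i$ is a maximum of linear forms, and $\bar L=L$ under (R). The next statement is proved in App. A.2.

**Proposition 4.** *Assume only* (P)*. For every measurable tie-breaking rule of the buyer, $\sup_{\mathfrak A_T}\mathrm{ESR}=\sup_{\Delta^m}\bar L$.*

## 5 Conclusions

The reduction of Vanunts and Drutsa follows from two facts. Passing to the convex envelope of a tariff preserves the buyer's choice and his discounted payment. It also lowers what he has paid by each intermediate round, which can only benefit a more patient seller. The variables of the functional $L$ are the slopes of this envelope, and the constraints defining $\Delta^k$ say that the envelope is non-decreasing and convex.

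## References

[1] K. Amin, A. Rostamizadeh, and U. Syed. Learning prices for repeated auctions with strategic buyers. *NIPS*, 2013.

[2] G. Carlier. A general existence result for the principal-agent problem with adverse selection. *Journal of Mathematical Economics*, 35, 2001.

[3] Y. Deng, J. Mao, B. Sivan, and K. Wang. Optimal pricing schemes for an impatient buyer. arXiv:2106.02149, 2021.

[4] A. Figalli, Y.-H. Kim, and R. J. McCann. When is multidimensional screening a convex program? *Journal of Economic Theory*, 146:454–478, 2011. Numbering as in arXiv:0912.3033.

[5] M. B. Goldman, H. E. Leland, and D. S. Sibley. Optimal nonuniform prices. *Review of Economic Studies*, 51, 1984.

[6] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6, 1981.

[7] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16, 1987.

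[8] A. Vanunts and A. Drutsa. Optimal pricing in repeated posted-price auctions. arXiv:1805.02574, 2018.

[9] A. Vanunts and A. Drutsa. Optimal pricing in repeated posted-price auctions with different patience of the seller and the buyer. *NeurIPS*, 2019, with supplementary materials.

[10] R. Wilson. *Nonlinear Pricing*. Oxford University Press, 1993.

[11] S. Zuo. The power of menus in dynamic pricing: optimal regret and equivalence results. arXiv:2604.24093, 2026.

## A Missing proofs from Section 4

### A.1 Proof of Proposition 3

By triangularity, $L(\mathbf v)=\sum_{j\le i}\xi_{ij}(1-F(v_i))v_j$. For $j\le i$ we have

$$
0\le(1-F(v_i))\,v_j\le(1-F(v_i))\,v_i\le\mathbb E\big[V\,\mathbb I_{\{V>v_i\}}\big]\longrightarrow0\quad\text{as }v_i\to\infty.
$$

Give the value $0$ to every term with $v_i=\infty$. This extends $L$ continuously to the compact set of non-decreasing vectors in $[0,\infty]^k$. Let $\mathbf w$ maximize the extension.

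If all coordinates of $\mathbf w$ are finite, it maximizes $L$ on $\Delta^k$. Otherwise exactly its first $n$ coordinates are finite, for some $0\le n<k$. Replace the others by a large finite number $M$. By Eqs. (6) and (7), the value of $L$ changes by $(1-F(M))(r_k-r_n)$, where $r_k$ and $r_n$ are computed at the new point.

By Eq. (7), $r_n$ does not depend on $M$, while $r_k\to\infty$ as $M\to\infty$. So the change is non-negative for large $M$, and $L$ again has a maximizer in $\Delta^k$. Th. 1 then provides an optimal algorithm. ∎

### A.2 Proof of Proposition 4

*Upper bound.* Eqs. (1)–(3) and the proof of Prop. 1 do not use (R), so Prop. 1 holds with $m$ in place of $k$. Given $\mathcal A$, take the resulting $\mathbf v$, and let $u\notin\{v_1,\dots,v_m\}$.

The strategy played against $\mathcal A$ is also optimal against $\mathcal A_{\mathbf v}$. As in Prop. 2, its quantity must be $q_{i(u)}$. By Prop. 1, its revenue under $\mathcal A$ is at most $\bar r_{i(u)}(\mathbf v)$. Taking expectations as in Eq. (6) gives $\mathrm{ESR}(\mathcal A)\le\bar L(\mathbf v)$.

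*Lower bound.* Since $\bar L$ is continuous, it suffices to consider $\mathbf v$ with $v_1>0$. Then all prices of $\mathcal A_{\mathbf v}$ are positive. For each $i$, choose a strategy $\mathbf b^i$ of quantity $q_i$ that attains $\bar r_i(\mathbf v)$; necessarily $\mathbf b^0=0^T$. Add $\varepsilon>0$ to the tariff of every strategy other than $\mathbf b^0,\dots,\mathbf b^m$.

The prices in Eq. (2) change by $O(\varepsilon)$, so they remain positive for small $\varepsilon$. For $u\notin\{v_1,\dots,v_m\}$, the unique optimal strategy is now $\mathbf b^{i(u)}$. The ESR of the perturbed algorithm is therefore $\bar L(\mathbf v)+O(\varepsilon)$. Let $\varepsilon\to0$. ∎
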